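# The worst-case size of post-detection confidence sets for a changepoint

Claude

*Autonomous unpublished manuscript*

**Abstract.** After a sequential detector raises an alarm at time $\tau$, one wants a set that covers the changepoint $T$ with probability $1-\alpha$ given $\tau\ge T$. Existing size guarantees for arbitrary detectors diverge as the probability of $\{\tau\ge T\}$ vanishes. For known pre- and post-change distributions, we determine when this divergence is necessary. Let $\sigma^2$ be the post-change variance of the log-likelihood ratio. If $\sigma>0$, every detector admits a valid set whose cardinality never exceeds a constant independent of the detector, the changepoint and the data. If $\sigma=0$, no such bound exists. For $0<\sigma<\infty$, the best constant is asymptotic to $8\log^3(1/\alpha)/(3\pi^2\sigma^2)$, and we construct detectors after which every valid set is this large. The upper bound rests on a sharp occupation-time inequality for random walks that is uniform over all deterministic boundaries.

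## 1 Introduction

Let $X_1,X_2,\dots$ be independent observations in an arbitrary measurable space, with
$$X_1,\dots,X_{T-1}\sim F_0\quad\text{and}\quad X_T,X_{T+1},\dots\sim F_1 .$$
The distributions $F_0\ne F_1$ are known and $T$ is not. Write $\mathbb P_T$ for this law and $\mathbb P_\infty$ for the law without a change. A detector, which we do not get to choose, stops the stream at time $\tau$. We must then report $\mathcal C\subseteq\{1,\dots,\tau\}$. The set is *valid* if
$$\mathbb P_T(T\in\mathcal C\mid\tau\ge T)\ge1-\alpha\quad\text{whenever }p_T:=\mathbb P_\infty(\tau\ge T)>0. \tag{1}$$

Saha and Ramdas [1] showed that (1) is achievable for every detector, by testing each candidate $t$ at level $\alpha p_t$. Their bound on the expected size grows as $p_T$ decreases. For a detector with finite average run length (ARL), $p_T\to0$, so the bound diverges for late changes. They observe growth in simulations too, and their Remark 1 argues that any valid method must suffer from it.

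We ask how small a valid set can be when the detector is arbitrary. The relevant quantity is
$$\mathsf M(\alpha)=\sup_{\tau}\ \inf_{\mathcal C\text{ valid}}\ \sup_{T:\,p_T>0}\ \mathbb E_T\big(|\mathcal C|\,\big|\,\tau\ge T\big).$$
The argument of [1] suggests that $\mathsf M(\alpha)=\infty$, while fixed-sample theory suggests the order $\log(1/\alpha)$. In general neither is correct. If $\sigma^2=\operatorname{Var}_{F_1}\log(dF_1/dF_0)$ lies in $(0,\infty)$, we prove that
$$\mathsf M(\alpha)\sim\frac{8}{3\pi^2\sigma^2}\,\log^3\frac1\alpha\qquad(\alpha\to0). \tag{2}$$
The upper bound holds for every realization of the data, and not only in expectation.

### 1.1 Related work

**Confidence sets after detection.** Ding [3] and Wu [4] studied (1) asymptotically for CUSUM in exponential families. The closest work is [1], whose Theorem 3 is compared with our results in Table 1. The distribution-free sequel [2] also tests at level $\alpha p_t$. It obtains bounded expected size in asymptotic regimes that restrict the detector. For example, its result for lower confidence sets requires the detector to survive beyond $T$ with probability bounded away from zero. We know of no earlier size bound that is uniform over detectors and changepoints, and of no earlier lower bound exceeding the order $\log(1/\alpha)$ for known $F_0,F_1$.

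*Table 1. Size guarantees for known $F_0,F_1$. Here $s\in(0,1)$ depends on the pair, and $\Delta_T$ is the conditional expected delay.*

| Setting | Theorem 3 of [1] | This paper |
|---|---|---|
| Any detector, $0<\sigma<\infty$ | $O(\alpha^{-s}p_T^{-1-s})+\Delta_T$ | (2), with matching bounds |
| Any detector, $\sigma=0$ | No lower bound | Order $\log(1/p_T)$ can be forced |
| Sensitive detector | Diverges as $p_T\to0$ | $O(\log(1/\alpha))$ for all $T$ |

**Offline localization and minimax sets.** Siegmund [5] compares likelihood and Bayesian sets for a fixed sample, and Hore and Ramdas [6] give distribution-free sets. Evans, Hansen and Stark [7] characterize sets of minimax expected measure through least favorable priors. We also pass from a bound for all priors to frequentist coverage. Our device for doing so is modeled on ascending-price procedures such as [8].

**Small deviations of random walks.** Mogul'skii [9] found the probability that a walk stays in a narrow tube. Cube-root tubes were used for branching random walks by Fang and Zeitouni [10] and by Faraud, Hu and Shi [11], and we borrow this shape. The factor $8/(3\pi^2)$ also appears in [11], for biased walks on trees. Those estimates concern a prescribed boundary. We need one that covers every boundary, however irregular, over an unbounded horizon.

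### 1.2 Contributions and paper outline

- Theorem 1 gives the sharp tail exponent for the time a random walk spends just below an arbitrary boundary before crossing it.
- Theorems 2 and 3 give a nonrandomized valid set of bounded cardinality for every detector.
- Theorem 4 gives the matching lower bound. Propositions 1 and 2 show that boundedness fails if $\sigma=0$, or if the set must be an interval.
- Theorem 5 gives size $O(\log(1/\alpha))$, uniformly in $T$, for the sensitive detectors of [1].

Section 2 sets up the problem and states the random walk inequality. Sections 3 and 4 contain the upper and lower bounds, Section 5 treats sensitive detectors, and Section 6 concludes. The proofs are in the Supplementary Material.

## 2 Some preliminary results

**Notation.** A *detector* is a stopping time $\tau\ge1$ with $\mathbb P_t(\tau<\infty)=1$ for all $t\in\mathbb N$. A confidence set is a function of $X_1,\dots,X_\tau$ and, possibly, of independent randomness. Candidates $t$ always have $p_t>0$. Put $\ell=\log(1/\alpha)$.

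We assume $F_1\ll F_0$ and write $L=dF_1/dF_0$ and $L_i=L(X_i)$. The excluded case is easy. If $F_0(B)=0<F_1(B)$, report the last $K$ indices up to the earlier of $\tau$ and the first observation in $B$. The conditional error is then at most $(1-F_1(B))^K$.

Let $\sigma^2=\operatorname{Var}_{F_1}\log L\in[0,\infty]$ and $I=\mathbb E_{F_1}\log L$. Since $\{\tau\ge t\}$ depends only on $X_1,\dots,X_{t-1}$, it has $\mathbb P_t$-probability $p_t$. Define $\mathbb Q_t=\mathbb P_t(\cdot\mid\tau\ge t)$. Under $\mathbb Q_t$, the observations $X_t,X_{t+1},\dots$ remain i.i.d. from $F_1$. The stopped data have density
$$q_t=\frac{\mathbf 1\{t\le\tau<\infty\}}{p_t}\prod_{i=t}^{\tau}L_i \tag{3}$$
with respect to $\mathbb P_\infty$.

Conditioning on survival can make pre-change data resemble post-change data. When $\sigma=0$, the resemblance can be exact.

**Proposition 1.** *Suppose $\sigma=0$. For every $T$ there is a detector with $p_T=e^{-(T-1)I}$ such that every valid set has $\mathbb E_{\mathbb Q_T}|\mathcal C|\ge(1-\alpha)T$.*

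The condition $\sigma=0$ means that $F_1=F_0(\cdot\mid B)$ for some set $B$. The intuition of [1] is therefore correct for any composite post-change class containing such a law. One example is $F_0=N(1,1)$ with the class of laws satisfying $\mathbb Ee^{\theta X}\le e^{\theta^2/2}$ for all $\theta\ge0$.

When $\sigma>0$, the detector has much less power. By (3), under $\mathbb Q_t$ and for $t+n\le\tau$, the sequence $\log(q_{t+n}/q_t)$ is a nondegenerate random walk plus the deterministic term $\log(p_t/p_{t+n})$. The detector controls only this term and the stopping time. The next theorem limits what any deterministic term can do.

Let $S_n=\xi_1+\dots+\xi_n$ have i.i.d. real steps of variance $\sigma^2\in(0,\infty]$, and set $\gamma_*=\pi^2\sigma^2/8$. For a deterministic sequence $a=(a_n)_{n\ge1}$ in $[-\infty,\infty)$, define
$$Y_n=S_n+a_n,\qquad \kappa=\inf\{n\ge1:Y_n>0\},\qquad N_w(a)=\#\{1\le n<\kappa:Y_n\ge-w\}.$$

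**Theorem 1.** *For each $0<\gamma<\gamma_*$ there are $C,w_0$, depending only on $\gamma$ and the step law, such that*
$$\sup_a\mathbb P\big(N_w(a)\ge k\big)\le Ce^{-\gamma k/w^2}\qquad\text{for all }w\ge w_0,\ k\ge0.$$

For finite variance, $\gamma_*$ cannot be increased, as Lemma 3 shows for a centered walk and a flat boundary.

We will use the theorem with a rising ceiling. Fix a finite $\gamma\in(0,\gamma_*]$ and put
$$\phi(x)=(3\gamma x)^{1/3},\qquad\text{so that}\qquad\phi'=\gamma/\phi^2. \tag{4}$$
Call $n\ge1$ a *visit* of $Y$ if $Y_n\ge0$. For integers $0\le i\le i'$, let $\mathcal E_{i,i'}(Y)$ be the event that $Y$ has at least $i'-i$ visits and that its value at the $j$th visit is at most $\phi(i+j)+1$ for each $j\le i'-i$.

**Corollary 1.** *As $k\to\infty$, uniformly in $a$ and in $0\le i\le i'\le k$,*
$$\mathbb P\big(\mathcal E_{i,i'}(Y)\big)\le\exp\{\phi(i)-\phi(i')+o(k^{1/3})\}.$$

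## 3 A confidence set of bounded size for every detector

### 3.1 Ranking the candidates

Given positive summable weights $\lambda=(\lambda_t)$, assign candidate $t$ the score $V_t=\lambda_tq_t$. We report the candidates with the highest scores:
$$\mathcal C_\lambda=\big\{t\le\tau:\ \#\{s\le\tau:V_s\ge V_t\}\le K\big\}. \tag{5}$$
Considering its member with the smallest score shows that $|\mathcal C_\lambda|\le K$.

To control the error, we use a rank with a factor two of slack:
$$R_t=\#\{s\le\tau:V_s\ge V_t/2\},\qquad \varepsilon_K=\sup_{\tau,\lambda}\frac{\sum_t\lambda_t\mathbb Q_t(R_t>K)}{\sum_t\lambda_t}.$$
The supremum is over all detectors and weights, so $\varepsilon_K$ depends only on $K,F_0,F_1$.

**Theorem 2.** *If $\sigma>0$, then for every finite $\gamma\in(0,\gamma_*]$,*
$$\varepsilon_K\le\exp\{-(1-o(1))(3\gamma K)^{1/3}\}\qquad(K\to\infty).$$

Consequently $K_\alpha=\min\{K:\varepsilon_K\le\alpha/2\}$ is finite for every $\alpha\in(0,1)$, and
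$$\limsup_{\alpha\to0}\frac{K_\alpha}{\ell^3}\le\frac1{3\gamma_*}=\frac8{3\pi^2\sigma^2}. \tag{6}$$

Informally, the cube arises as follows. Candidates compete when their log-scores differ by $O(\ell)$. A walk can spend $K$ steps in a strip of width $\ell$, without crossing its top, with probability about $e^{-cK/\ell^2}$. This equals $\alpha$ when $K$ is of order $\ell^3$.

### 3.2 Calibrating the weights

Theorem 2 controls an average over $t$, whereas (1) concerns each $t$. The following procedure closes this gap without using the observed data.

> **Algorithm 1: weights for a given detector**
>
> 1. Set $K=K_\alpha$ and $\lambda_t=1/(t(t+1))$.
> 2. Inspect the candidates in the order $1;\ 1,2;\ 1,2,3;\dots$. When $t$ is inspected, double $\lambda_t$ if $\mathbb Q_t(t\notin\mathcal C_\lambda)>\alpha$.
> 3. Let $\lambda^*$ be the coordinatewise limit.

**Theorem 3.** *Suppose $\sigma>0$. For every detector and every $\alpha\in(0,1)$, Algorithm 1 doubles $\lambda_t$ at most $\log_2(t(t+1))$ times. The set $\mathcal C_{\lambda^*}$ satisfies (1), and $|\mathcal C_{\lambda^*}|\le K_\alpha$ always.*

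*Remark 1.* The algorithm uses only the input–output behavior of the detector. It does, however, use exact probabilities and an infinite iteration. Theorem 3 describes what is statistically attainable, and we make no claim about computational cost.

## 4 Detectors that force large confidence sets

Throughout this section $0<\sigma<\infty$. Define
$$W_n=nI-\sum_{i=1}^n\log L_i\in(-\infty,\infty],\qquad W_0=0.$$
Under $\mathbb P_1$, where all observations follow $F_1$, this is a centered walk with step variance $\sigma^2$. On $\{L>0\}$, the law $F_0$ has density $1/L$ with respect to $F_1$. So if $W_{t-1}<\infty$ on $\{\tau\ge t\}$, then
$$\frac{d\mathbb Q_t}{d\mathbb P_1}=\frac{e^{W_{t-1}}\mathbf 1\{\tau\ge t\}}{\mu_t},\qquad \mu_t=\mathbb E_1\big[e^{W_{t-1}};\tau\ge t\big]. \tag{7}$$
A detector that confines $W$ thus makes the laws $\mathbb Q_t$ hard to distinguish.

For a first example, take $w=\ell/3$ and $n=\lfloor w^2/(2\sigma^2)\rfloor$ with $\alpha$ small. Stop when $|W|>w$ or at time $n$, whichever comes first. By (7), a valid set has $\mathbb P_1(t\le\tau,\ t\notin\mathcal C)\le e^{2w}\alpha=\alpha^{1/3}$. Kolmogorov's inequality gives $\mathbb P_1(\tau=n)\ge1/2$, so $\mathbb E_1|\mathcal C|\ge n(1/2-\alpha^{1/3})$. Order $\ell^2$ can therefore be necessary even at $T=1$, where $p_T=1$.

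The extremal detector has no floor. Its ceiling rises as the cube root of the number of visits that $W$ has made so far.

**Theorem 4.** *For each $\varepsilon>0$ there is $C_\varepsilon$ such that the following holds for all small $\alpha$. There are an integer $T\le C_\varepsilon\ell^3$ and a detector $\tau\le T$ with $p_T>0$ for which every valid set, randomized or not, satisfies*
$$\mathbb P_T\Big(|\mathcal C|\ge(1-\varepsilon)\frac{8\ell^3}{3\pi^2\sigma^2}\ \Big|\ \tau\ge T\Big)\ge1-\varepsilon.$$

Proposition 1, Theorems 3 and 4, and (6) together give the main result.

**Corollary 2.** *For any $F_1\ll F_0$ with $F_1\neq F_0$, the quantity $\mathsf M(\alpha)$ is finite if and only if $\sigma>0$. If $0<\sigma<\infty$, then (2) holds, and it also holds with expected size replaced by maximal size. If $\sigma=\infty$, then $\mathsf M(\alpha)=o(\ell^3)$.*

*Remark 2.* A long ARL and a near-optimal delay do not prevent the lower bound. Take any detector $\tau_0$ and an integer $M$ with $\mathbb P_\infty(\tau_0>M)>0$. Run $\tau_0$ through time $M$. If it has not stopped, run the detector of Theorem 4 on $X_{M+1},X_{M+2},\dots$. For candidates beyond $M$, the first $M$ observations act as independent randomness with a fixed law, so the lower bound holds at $M+T$. The combined detector lies between $\tau_0\wedge M$ and $\tau_0+C_\varepsilon\ell^3$. With $\tau_0$ a CUSUM rule and $M$ large, it loses arbitrarily little ARL, and its extra delay is bounded independently of the ARL.

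The set (5) need not be an interval, and this cannot be repaired.

**Proposition 2.** *There is $\alpha_0>0$ such that, for every $\alpha\le\alpha_0$ and all large $n$, some detector forces every valid set to have diameter at least $n$ with $\mathbb P_1$-probability at least $1/4$.*

## 5 Confidence set for sensitive detectors

Following [1], call $\tau$ *sensitive* if $\mathbb P_t(\tau\le n)\ge\mathbb P_\infty(\tau\le n)$ for all $t,n$. The likelihood-ratio CUSUM and Shiryaev–Roberts rules are sensitive. Indeed, their statistics increase in each $L_i$, and $L$ is stochastically larger under $F_1$ than under $F_0$.

With $\beta=\alpha/3$, define
$$\mathcal C'=\Big\{t\le\tau:\ \ p_\tau>\beta p_t,\quad\min_{t\le n\le\tau}\prod_{i=t}^nL_i>\beta,\quad q_t\ge\beta\sum_{j=1}^{t-1}\frac{q_{t-j}}{j(j+1)}\Big\}. \tag{8}$$
The middle condition is the forward test of [1] without the factor $p_t$.

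**Theorem 5.** *For every sensitive detector, $\mathcal C'$ is valid and*
$$\sup_T\mathbb E_{\mathbb Q_T}|\mathcal C'|\le C_\rho\log(3/\alpha),$$
*where $C_\rho$ depends only on $\rho=\mathbb E_{F_0}\sqrt L<1$. If $I<\infty$, this order cannot be improved over the class of sensitive detectors.*

In particular, for the Gaussian CUSUM example in Remark 1 of [1], the expected size can be kept at $O(\ell)$ however large $T$ is relative to the ARL.

## 6 Conclusion

For known distributions with $\sigma>0$, conditioning on the absence of a false alarm has a bounded cost, however unlikely that event is. When $\sigma$ is finite, allowing arbitrary detectors raises the optimal size from order $\log(1/\alpha)$ to $(1+o(1))\,8\log^3(1/\alpha)/(3\pi^2\sigma^2)$. Two questions remain open here. The first is which composite post-change classes admit bounded sets, since Proposition 1 rules out some of them. The second is whether the optimal size is attainable with few calls to the detector.

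# Supplementary Material

Section A proves the results in the order in which they were stated. Three lemmas, whose proofs do not depend on those results, are deferred to Section A.1.

## A Omitted proofs

For bounded, centered, nondegenerate steps, Hoeffding's maximal inequality and the Berry–Esseen theorem give constants $c,C>0$ such that, for all $m\ge1$ and $y\ge0$,
$$\mathbb P\Big(\max_{n\le m}|S_n|\ge y\sqrt m\Big)\le2e^{-cy^2},\qquad\sup_x\mathbb P\big(S_m\in[x,x+y]\big)\le\frac{C(1+y)}{\sqrt m}. \tag{S1}$$

### Proof of Proposition 1

Here $L=e^I\mathbf 1_B$ almost surely under $F_0$, where $B=\{L>0\}$. Thus $F_1=F_0(\cdot\mid B)$ and $F_0(B)=e^{-I}$. Let $\tau=T\wedge\inf\{n:X_n\notin B\}$. For each $t\le T$, we have $p_t=e^{-(t-1)I}$ and $\mathbb Q_t=\mathbb P_1$. Hence
$$\mathbb E_{\mathbb Q_T}|\mathcal C|=\sum_{t\le T}\mathbb Q_t(t\in\mathcal C)\ge(1-\alpha)T.\qquad\blacksquare$$

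### Proof of Theorem 1

By monotone convergence, we may assume that only finitely many $a_n$ are finite. In Steps 1–3 the steps are bounded. We also take them centered, absorbing the mean into $a$.

Fix $\gamma<\gamma_1<\gamma_*$, an integer $d\ge2$, and $\eta\in(0,1)$ with $\gamma_1(1+\eta)^2<\gamma_*$. For $H\ge1$, to be chosen later, let $b=\lceil Hw^2\rceil$ and $m=db$. Block $j\ge0$ is the set of times $(jm,(j+1)m]$. Call $a$ *gapped* if it equals $-\infty$ at the first $b$ times of every block. Put
$$N^{(j)}=\#\{n\text{ in block }j:Y_n\ge-w\},\qquad D_j=\big(e^{\gamma N^{(j)}/w^2}-1\big)\mathbf 1\{\kappa>(j+1)m\},$$
$$Z_j=\frac{S_{jm}+\max_{n\text{ in block }j}a_n}{\sqrt m}. \tag{S2}$$
In Steps 1 and 2, $a$ is gapped, $w$ is large, and constants $C$ do not depend on $H,w,a$.

**Step 1: one block.** Let $h$ equal $0$ on $(0,\infty)$, $e^{\gamma_1/w^2}$ on $[-(1+\eta)w,0]$, and $1$ elsewhere, including at $-\infty$. Take an independent $U$, uniform on $[0,\eta w]$. Then
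$$\Pi:=\prod_{n=b+1}^mh(S_n-U+a_n)\ \ge\ e^{\gamma_1N^{(0)}/w^2}\mathbf 1\{\kappa>m\}.$$
By (S1), the density $f$ of $S_{b+1}-U$ satisfies $\|f\|_2^2\le\|f\|_\infty\le C/\sqrt b$.

The measure $\mathbb E[\Pi;\,S_{m+1}-U\in dx]$ has a density obtained from $f$ by successively multiplying by $h(\cdot+a_n)$ and convolving with the step law, for $n=b+1,\dots,m$. Each such pair of operations is an $L^2$ contraction. For finite $a_n$, this follows from Lemma 1 and translation invariance. For $a_n=-\infty$, only the convolution remains. By Cauchy–Schwarz, for $u\ge0$,
$$\mathbb E\big[\Pi;\,|S_{m+1}-U|\le(1+u)\sqrt m\big]\le C(1+u)^{1/2}(m/b)^{1/4}\le C(1+u)^{1/2}.$$
Since $U\le\sqrt m$, Markov's inequality and (S1) give
$$\mathbb P\big(N^{(0)}\ge uw^2,\ \kappa>m\big)\le C(1+u)^{1/2}e^{-\gamma_1u}+2e^{-cu^2/2}.$$
Thus $\mathbb ED_0^s\le C$ for a fixed $s\in(1,\gamma_1/\gamma)$.

Next, $D_0\ne0$ implies $\max_{n\le m}Y_n\in[-w,0]$. Because of the gap, this maximum is $S_b$ plus an independent variable. By (S1), the event therefore has probability at most $CH^{-1/2}$. It also implies $\max_{n\le m}S_n\ge(-Z_0-1)\sqrt m$, which has probability at most $Ce^{Z_0}$. So
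$$\mathbb P(D_0\ne0)\le CH^{-1/4}\min(1,e^{Z_0/2}).$$
With $\theta=(1-1/s)/2$, Hölder's inequality yields
$$\mathbb ED_0\le CH^{-\theta/2}\min(1,e^{\theta Z_0}). \tag{S3}$$

**Step 2: all blocks.** Apply (S3) conditionally at the start of each block, and then use Lemma 2:
$$\mathbb E\sum_jD_j\le CH^{-\theta/2}\sum_j\mathbb E\big[\mathbf 1\{\kappa>jm\}\min(1,e^{\theta Z_j})\big]\le CH^{-\theta/2}.$$
Fix $H$ so that the right side is at most $1/2$.

This bound holds for every gapped sequence. By the Markov property, the conditional mean of $\sum_{i>j}D_i$ given the first $(j+1)m$ steps is also at most $1/2$. As in Khas'minskii's lemma [13], successive conditioning gives
$$\mathbb E\sum_{j_1<\dots<j_r}D_{j_1}\cdots D_{j_r}\le2^{-r},\qquad\text{hence}\qquad\mathbb E\prod_j(1+D_j)\le2.$$
The block containing $\kappa$ contributes at most $m$ to $N_w(a)$. Therefore
$$\mathbb Ee^{\gamma N_w(a)/w^2}\le2e^{\gamma m/w^2}\le2e^{2\gamma dH}. \tag{S4}$$

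**Step 3: removing the gaps.** Let $a$ be arbitrary. For $0\le i<d$, form $a^{(i)}$ by replacing $a_n$ with $-\infty$ for $n\le ib$ and for $n\in(jm+ib,\,jm+(i+1)b]$, $j\ge0$. Viewed from time $ib$, this sequence is gapped, so (S4) applies to it.

These replacements can only delay $\kappa$, and each $n>m$ is affected for exactly one $i$. Hence
$$\max_iN_w(a^{(i)})\ge(1-1/d)(N_w(a)-m).$$
A union bound gives $\mathbb P(N_w(a)\ge k)\le C'e^{-(1-1/d)\gamma k/w^2}$, with $C'$ independent of $w,a,k$. As $d$ and $\gamma<\gamma_*$ are arbitrary, the theorem holds for bounded steps.

**Step 4: unbounded steps.** Call step $n$ *small* if $|\xi_n|\le M$. Let $\omega$ be the probability of this event and $\sigma_M^2$ the conditional variance. As $M\to\infty$, we have $\omega\to1$ and $\sigma_M^2\to\sigma^2$, also when $\sigma=\infty$. Given $\gamma<\gamma_*$, we can thus choose $M$, $0<\omega'<\omega$ and $\gamma'<\pi^2\sigma_M^2/8$ with $\omega'\gamma'\ge\gamma$.

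Let $n_1<n_2<\cdots$ index the small steps, and put $Y'_j=Y_{n_{j+1}-1}$ for $j\ge1$. Condition on these indices and on the values of all other steps. Then $Y'$ is a walk with bounded i.i.d. steps plus a deterministic sequence. Let $N'$ be its occupation count. With at most one exception, every time counted by $N_w(a)$ and followed by a small step is counted by $N'$.

The successive times with $Y_n\ge-w$ are stopping times. The indicators that they are followed by small steps can therefore be extended to an i.i.d. Bernoulli$(\omega)$ sequence. For integer $k$, Hoeffding's inequality gives
$$\mathbb P(N_w(a)\ge k)\le e^{-2(\omega-\omega')^2k}+\mathbb P(N'\ge\omega'k-1).$$
By the bounded case, this is at most $Ce^{-\gamma k/w^2}$ for large $w$. ∎

### Proof of Corollary 1

Fix $\delta\in(0,1)$ and $J\in\mathbb N$. Let $d=\lceil k/J\rceil$, $i_j=i+jd$ and $J'=\lfloor(i'-i)/d\rfloor\le J$. On $\mathcal E_{i,i'}(Y)$, the values at the $j$th group of $d$ consecutive visits lie in $[0,w_j]$, where $w_j=\phi(i_j)+1$ and $1\le j\le J'$.

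Condition at the last visit of the preceding group, or at time $0$ if $j=1$, and apply Theorem 1 to the future of $Y-w_j$. For large $k$, using (4), group $j$ is completed in this way with conditional probability at most $C\exp\{-(1-\delta)d\phi'(i_j)\}$, where we take $C\ge1$. Concavity and subadditivity give
$$\sum_{j=1}^{J'}d\phi'(i_j)\ge\phi(i_{J'+1})-\phi(i+d)\ge\phi(i')-\phi(i)-\phi(d).$$
So the probability is at most $C^J\exp\{\phi(i)-\phi(i')+\phi(d)+\delta\phi(k)\}$. Finally, $\phi(d)/\phi(k)\to J^{-1/3}$, and $J$ and $\delta$ are arbitrary. ∎

### Proof of Theorem 2

Normalize $\sum_t\lambda_t=1$. Let $V_{(k)}$ be the $k$th largest score, taken to be zero if fewer than $k$ scores are positive.

**Reduction to $V_{(k)}$.** The sets $\{s\le\tau:V_s\ge V_t/2\}$, for $t\le\tau$, are nested, and each contains its own $t$. So at most $k$ candidates have $R_t=k$, and each of them has $V_t\le2V_{(k)}$. By (3),
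$$\sum_t\lambda_t\mathbb Q_t(R_t>K)=\mathbb E_\infty\sum_tV_t\mathbf 1\{R_t>K\}\le\sum_{k>K}2k\,\mathbb E_\infty V_{(k)}.$$
It therefore suffices to prove, uniformly in $\tau$ and $\lambda$, that
$$\mathbb E_\infty V_{(k)}\le\exp\{-\phi(k)+o(k^{1/3})\}. \tag{S5}$$

**Choosing a reference candidate.** Suppose $V_{(k)}>0$. Let $t_1<\dots<t_k$ carry the $k$ largest scores, with ties broken by index, and set $y_i=\log(V_{t_i}/V_{(k)})\ge0$. Let $i$ be the last index with $y_i\ge\phi(i-1)$. It exists because $\phi(0)=0$. Write $t=t_i$.

If $y_i>\phi(k)$, then $V_{(k)}\le e^{-\phi(k)}V_t$. Otherwise let $z=\lceil y_i\rceil$, and define
$$Y^{t,z}_n=z+\log\frac{\lambda_{t+n}\,p_t}{\lambda_t\,p_{t+n}}-\sum_{j=t}^{t+n-1}\log L_j,$$
with $Y_n^{t,z}=-\infty$ if $p_{t+n}=0$. For $n\le\tau-t$,
$$Y_n^{t,z}=\log(V_{t+n}/V_{(k)})+(z-y_i),\qquad 0\le z-y_i<1.$$
Thus $t_{i+1}-t,\dots,t_k-t$ are visits, and the $j$th visit occurs no later than $t_{i+j}-t$. If that visit corresponds to one of the $k$ selected candidates, maximality of $i$ bounds its value by $\phi(i+j)+1$. If it does not, its value is at most $1$.

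Hence $\mathcal E_{i,k}(Y^{t,z})$ occurs, with the required visits among $n\le\tau-t$. For fixed $t,i,z$, denote this event, intersected with $\{q_t>0\}$, by $B_{t,i,z}$. It depends only on the stopped data. We have shown that
$$V_{(k)}\le\sum_tV_t\Big(e^{-\phi(k)}+\sum_{i=1}^k\sum_{z=0}^{\lceil\phi(k)\rceil}e^{-\phi(i-1)}\mathbf 1_{B_{t,i,z}}\Big). \tag{S6}$$

**Changing measure.** Under $\mathbb Q_t$, the process $Y^{t,z}$ is a deterministic sequence plus a walk whose steps are distributed as $-\log L$ under $F_1$. Corollary 1 gives
$$\mathbb E_\infty[V_t\mathbf 1_{B_{t,i,z}}]=\lambda_t\mathbb Q_t(B_{t,i,z})\le\lambda_t\exp\{\phi(i)-\phi(k)+o(k^{1/3})\}.$$
There are $O(k^{4/3})$ pairs $(i,z)$, and $\phi(i)-\phi(i-1)\le\phi(1)$. Taking expectations in (S6) proves (S5). ∎

### Proof of Theorem 3

At a given stage, let $\mathcal D$ be the finite set of candidates whose weights have been doubled. We claim that
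$$\mathbb Q_t(R_t>K)>\alpha\qquad\text{for all }t\in\mathcal D.$$
Just after $\lambda_t$ is doubled, the event $\{R_t>K\}$ coincides on $\{t\le\tau\}$ with the event that $t$ was excluded just before. So the claim holds at that moment. Doubling other weights can only increase $R_t$, so the claim persists.

Put $\Lambda=\sum_{t\in\mathcal D}\lambda_t$. The other weights sum to at most $1$. Since $\varepsilon_K\le\alpha/2$,
$$\alpha\Lambda\le\sum_t\lambda_t\mathbb Q_t(R_t>K)\le\tfrac\alpha2(\Lambda+1).$$
Thus $\Lambda\le1$ at every stage, which gives the stated bound on the number of doublings.

Fix $t$. At all sufficiently late inspections of $t$, we have $\mathbb Q_t(t\notin\mathcal C_\lambda)\le\alpha$. On $\{\tau<\infty\}$, the set $\mathcal C_\lambda$ depends on finitely many weights, so it eventually equals $\mathcal C_{\lambda^*}$. Bounded convergence gives $\mathbb Q_t(t\notin\mathcal C_{\lambda^*})\le\alpha$. The size bound holds for every set of the form (5). ∎

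### Proof of Theorem 4

Use (4) with $\gamma=\gamma_*$. Fix $\delta>0$, and let $k$ be the largest integer with $(1+4\delta)\phi(k)\le\ell$. Put $i_0=\lceil\sqrt k\rceil$ and
$$\nu_n=\#\{1\le j\le n:W_j\ge0\},\qquad c_n=\min(i_0+\nu_n,k),$$
$$G_n=\{W_j\le\phi(c_j)\text{ for }1\le j\le n\},\qquad A_n=G_n\cap\{\nu_n\ge k-i_0,\ |W_n|\le\delta\phi(k)\}.$$

**An upper bound on the normalizers.** On $G_n\cap\{c_n=i'\}$, we have $W_n\le\phi(i')$ and $\mathcal E_{i_0,i'}(W)$ occurs. By Corollary 1, uniformly in $n\ge0$,
$$\mathbb E_1[e^{W_n};G_n]\le\sum_{i'=i_0}^ke^{\phi(i')}e^{\phi(i_0)-\phi(i')+o(k^{1/3})}=e^{o(k^{1/3})}. \tag{S7}$$

**A lower bound on survival.** Apply Lemma 3 with exponent $(1+\delta)\gamma_*$ and a small $\eta\le\delta$, obtaining $u$ and $H$. Define $x_0=i_0$, $w_j=\phi(x_j)$ and $x_{j+1}=x_j+uw_j^2$. Let $J$ be the first index with $x_J\ge k$.

Ask the walk to complete successive cycles, in the sense of Lemma 3, of widths $w_0,\dots,w_{J-1}$. The widths increase, so each cycle ends at an admissible starting point for the next. By the strong Markov property, all cycles succeed with probability at least $e^{-(1+\delta)\gamma_*uJ}$. Since $x_{j+1}/x_j\to1$ uniformly as $k\to\infty$, (4) gives
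$$\gamma_*uJ=\sum_{j<J}(x_{j+1}-x_j)\phi'(x_j)=(1+o(1))\phi(k).$$
During cycle $j$ we have $c_n\ge x_j$, so the walk stays below the ceiling $\phi(c_n)$. Hence $A_n$ holds at the time $n$ when the last cycle ends. That time is at most $H\sum_{j<J}w_j^2\le2Hk/u$. By the pigeonhole principle, some deterministic $n\le2Hk/u$ satisfies
$$\mathbb P_1(A_n)\ge\exp\{-(1+\delta+o(1))\phi(k)\}. \tag{S8}$$

**The detector.** Fix this $n$ and put $T=n+1$. Stop at the first $j\le n$ for which $G_j$ fails. On $G_n\setminus A_n$, stop at $n$. On $A_n$, stop at $T$. Then $\{\tau\ge t\}=G_{t-1}$ for $t\le n$, and $\{\tau\ge T\}=A_n$. Formula (7) applies, and (S7) and (S8) give
$$\max_{t\le n}\mu_t\le e^{o(k^{1/3})},\qquad\mu_T\ge\exp\{-(1+2\delta+o(1))\phi(k)\}.$$
For $t\le n$, on the event $A_n\cap\{W_{t-1}\ge0\}$,
$$\frac{d\mathbb Q_T}{d\mathbb Q_t}=e^{W_n-W_{t-1}}\frac{\mu_t}{\mu_T}\le\exp\{(1+3\delta+o(1))\phi(k)\}.$$
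Validity gives $\mathbb Q_t(t\notin\mathcal C)\le\alpha\le e^{-(1+4\delta)\phi(k)}$. Independent randomization does not change the density ratio, so
$$\mathbb Q_T\big(\exists\,t\le n:\ W_{t-1}\ge0,\ t\notin\mathcal C\big)\le n\,e^{-(\delta-o(1))\phi(k)}\to0.$$
On $A_n$, there are $1+\nu_{n-1}\ge k-i_0$ candidates $t\le n$ with $W_{t-1}\ge0$. Finally, $k-i_0\sim\ell^3/(3\gamma_*(1+4\delta)^3)$, and we choose $\delta$ small in terms of $\varepsilon$. ∎

### Proof of Proposition 2

Let $\tau=\inf\{j\ge n:W_j>0\}$. This is a detector, because a nondegenerate centered walk is unbounded above. Apply Theorem 1 with $a_j=-\infty$ for $j<n$ and $a_j=0$ otherwise. It gives $\mathbb E_1N_w(a)\le Cw^2$ for $w\ge1$, and so
$$\sum_{t>n}\mu_t=\mathbb E_1\sum_{j=n}^{\tau-1}e^{W_j}\le\sum_{w=1}^\infty e^{1-w}\,\mathbb E_1N_w(a)\le C_1,$$
with $C_1$ independent of $n$.

A centered walk of finite variance has ladder heights of finite mean, so its overshoots over all levels form a tight family [14]. Also $\mathbb P_1(W_n\le0)\to1/2$. There is thus a constant $M$ such that, for large $n$, with probability at least $1/3$ some $t\in(n,\tau]$ has $W_{t-1}\ge-M$.

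By (7), the $\mathbb P_1$-probability that a valid set omits at least one such $t$ is at most $\sum_{t>n}e^M\mu_t\alpha\le C_1e^M\alpha$. Also $\mathbb P_1(1\notin\mathcal C)\le\alpha$. So $\mathcal C$ contains both $1$ and a point beyond $n$ with probability at least $1/3-(1+C_1e^M)\alpha$, which exceeds $1/4$ for small $\alpha$. ∎

### Proof of Theorem 5

**Coverage.** We show that each condition in (8) fails with $\mathbb Q_t$-probability at most $\beta$.

For the first, let $s$ be the least index with $p_s\le\beta p_t$; if there is none, the condition cannot fail. Failure means $\tau\ge s$, and sensitivity gives $\mathbb Q_t(\tau\ge s)\le p_s/p_t\le\beta$. For the second, apply Ville's inequality to the supermartingale $\prod_{i=t}^nL_i^{-1}$. For the third, use $\mathbb E_{\mathbb Q_t}[q_{t-j}/q_t]\le1$ and Markov's inequality.

**Candidates $t=T-j$.** On $\{\tau\ge T\}$, inclusion requires $p_T\ge p_\tau>\beta p_t$. When $p_T>\beta p_t$, independence gives
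$$\mathbb Q_T(t\in\mathcal C')\le\frac{p_t}{p_T}\,\mathbb P_\infty\Big(\prod_{i=t}^{T-1}L_i>\beta\Big)\le\beta^{-3/2}\rho^j.$$

**Candidates $t=T+j$.** Let $r=p_t/p_T$. Sensitivity gives $\mathbb Q_T(t\in\mathcal C')\le\mathbb Q_T(\tau\ge t)\le r$. Inclusion also forces $\prod_{i=T}^{t-1}L_i^{-1}\ge\beta r/(j(j+1))$. Since $\mathbb E_{F_1}L^{-1/2}=\rho$, this has probability at most $(j(j+1)/(\beta r))^{1/2}\rho^j$. The geometric mean of these two bounds, with weights $1/3$ and $2/3$, is free of $r$:
$$\mathbb Q_T(t\in\mathcal C')\le\big(j(j+1)/\beta\big)^{1/3}\rho^{2j/3}.$$
Capping the bounds for both kinds of candidate at $1$ and summing over $j$ gives $C_\rho\log(1/\beta)$.

**Sharpness.** The constant detector $\tau=n=\lfloor\ell/(4I)\rfloor$ is sensitive. For $t\le n$, a change of measure gives
$$\mathbb P_1(t\notin\mathcal C)\le\alpha e^{\ell/2}+\mathbb P_1\Big(\max_{j\le n}\sum_{i\le j}\log L_i>\ell/2\Big).$$
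The right side tends to zero by the strong law of large numbers. Hence $\mathbb E_1|\mathcal C|\ge(1-o(1))n$. ∎

### A.1 Auxiliary lemmas

In Lemmas 1 and 2 the steps are bounded, centered and nondegenerate. Write $\mathsf Pf(x)=\mathbb Ef(x-\xi_1)$.

**Lemma 1.** *Fix $0<\gamma<\gamma_*$. Let $h$ equal $0$ on $(0,\infty)$, $e^{\gamma/v^2}$ on $[-v,0]$, and $1$ on $(-\infty,-v)$. For all large $v$, we have $\|\mathsf P(hf)\|_2\le\|f\|_2$ for every $f\in L^2(\mathbb R)$.*

*Proof.* Put $g=hf$ and $\zeta=|\xi_1-\xi_2|$. Then
$$\|\mathsf Pg\|_2^2=\|g\|_2^2-\tfrac12\mathbb E\|g(\cdot+\zeta)-g\|_2^2.$$
The discrete Wirtinger inequality [12] states that, for real $u_0=0,u_1,\dots,u_r$,
$$\sum_{i=1}^r(u_i-u_{i-1})^2\ge4\sin^2\Big(\frac\pi{4r+2}\Big)\sum_{i=1}^ru_i^2.$$
For $z>0$, take $r=\lceil v/z\rceil$ and $u_i=g(x-iz)$, and integrate over $x\in(0,z]$. This gives
$$\|g(\cdot+z)-g\|_2^2\ge4\sin^2\Big(\frac\pi{4\lceil v/z\rceil+2}\Big)\int_{-v}^0g^2.$$
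The coefficient, multiplied by $v^2$, tends to $\pi^2z^2/4$. Moreover $\frac12\mathbb E[\pi^2\zeta^2/4]=2\gamma_*>2\gamma$. By Fatou's lemma, for all large $v$ and every $f$,
$$\|\mathsf Pg\|_2^2\le\|g\|_2^2-\frac{2\gamma}{v^2}\int_{-v}^0g^2\le\|f\|_2^2,$$
where the last step uses $(1-x)e^x\le1$. ∎

**Lemma 2.** *There is $m_0$, and for each $\theta>0$ a constant $C_\theta$, with the following property. For every block length $m\ge m_0$ and every $a$ with finitely many finite entries, the variables $Z_j$ of (S2) satisfy*
$$\sum_{j\ge0}\mathbb E\big[\mathbf 1\{\kappa>jm\}\min(1,e^{\theta Z_j})\big]\le C_\theta.$$

*Proof.* Let $g(x)=\sum_j\mathbb P(\kappa>jm,\ Z_j\ge-x)$ and $\Gamma=\sup_{x\in\mathbb N}g(x)/x^2$. The assumption on $a$ makes $\Gamma$ finite. The sum in the lemma is at most $\sum_{x\ge1}e^{-\theta(x-1)}g(x)$, so it suffices to bound $\Gamma$ uniformly.

With $c$ from (S1), choose an integer $y_0\ge1$ such that
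$$6\sum_{y\ge y_0}(y+1)^2e^{-c(y-1)^2}\le\tfrac12.$$
By the central limit theorem, there are $m_0$ and $c_0>0$ such that $\mathbb P(S_n\ge0)\ge1/3$ and $\mathbb P(S_n>y_0\sqrt n)\ge c_0$ for all $n\ge m_0$.

Fix $x\in\mathbb N$ and put $r=x^2$. For $j\ge r$ and $y\in\mathbb N$, define
$$\Delta_j=\frac{S_{jm}-S_{(j-r)m}}{\sqrt m},\qquad E_j(y)=\{\kappa>(j-r)m,\ Z_j-\Delta_j\ge-xy\},$$
and let $\hat g(y)=\sum_{j\ge r}\mathbb P(E_j(y))$. The event $E_j(y)$ depends only on the first $(j-r)m$ steps. We bound $\hat g$ in two ways.

First, on $E_j(y)\cap\{\Delta_j\ge0\}$ we have $Z_j\ge-xy$, and either $\kappa>jm$ or $\kappa\in((j-r)m,jm]$. The latter holds for at most $r$ values of $j$. So
$$\hat g(y)\le3(g(xy)+r)\le3(\Gamma+1)y^2r.$$

Second, let $n_j$ maximize $a_n$ over block $j$. Given $E_j(y_0)$, with probability at least $c_0$ we have $S_{n_j}-S_{(j-r)m}>y_0\sqrt{rm}$. In that case $Y_{n_j}>0$, so $\kappa\in((j-r)m,(j+1)m]$. Hence $\hat g(y_0)\le(r+1)/c_0$.

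Now suppose $j\ge r$, $\kappa>jm$ and $Z_j\ge-x$. Either $E_j(y_0)$ holds, or there is an integer $y\ge y_0$ for which $E_j(y+1)$ holds and $\Delta_j>x(y-1)$. Independence and (S1) give
$$g(x)\le r+\hat g(y_0)+\sum_{y\ge y_0}2e^{-c(y-1)^2}\hat g(y+1)\le r\Big(1+\frac2{c_0}+\frac{\Gamma+1}2\Big).$$
Dividing by $r=x^2$ and taking the supremum yields $\Gamma\le3+4/c_0$. ∎

**Lemma 3.** *Let $W$ be a centered walk with step variance $\sigma^2\in(0,\infty)$. Suppose $0<\eta<1/3$ and $\gamma>\gamma_*/(1-3\eta)^2$. There are $u,H>0$, where $u$ can be taken arbitrarily large, such that the following holds for all large $w$ and all $|x|\le\eta w$. With probability at least $e^{-\gamma u}$, some $n\le Hw^2$ satisfies*
$$\max_{j\le n}(x+W_j)\le w,\qquad\#\{1\le j\le n:x+W_j\ge0\}\ge uw^2,\qquad|x+W_n|\le\eta w.$$

We say that a *cycle of width $w$* ends at the first such $n$.

*Proof.* Let $B$ be Brownian motion from $0$ with variance parameter $\sigma^2$. The time it spends above $0$ before hitting $y>0$ has the law of its exit time from $(-y,y)$. The probability that this time exceeds $u$ is asymptotic to $(4/\pi)e^{-\gamma_*u/y^2}$ as $u\to\infty$; see [15].

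Consider the event that $B$ spends more than $u$ time units above $\eta$ before first hitting $1-2\eta$, and then reaches $-2\eta$ before $1-\eta$. Its probability is asymptotic to
$$\frac4\pi\cdot\frac\eta{1+\eta}\,e^{-\gamma_*u/(1-3\eta)^2}.$$
Choose $u$, and then $H$, so that the event is completed before time $H$ with probability strictly greater than $e^{-\gamma u}$.

Along any sequence $w\to\infty$, Donsker's theorem and Skorokhod's representation let us assume that $W_{\lfloor w^2s\rfloor}/w\to B_s$ uniformly on $[0,H]$, almost surely. On the Brownian event, the following holds for large $w$ and all $|x|\le\eta w$ simultaneously. The path $x+W$ makes at least $uw^2$ visits, is then at a positive value, and later becomes negative, all without exceeding $w$. Its steps up to time $Hw^2$ are smaller than $\eta w$ in absolute value, so that first negative value lies in $[-\eta w,0)$. Fatou's lemma completes the proof. ∎
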